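# From Constant Cost to Varying Cost: Each Cost Factor Adds at Most Half a Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much harder dynamic pricing becomes when costs change over time. A firm faces unknown stationary demand that does not depend on its costs. In each of $T$ periods it observes its input costs, which lie in a known compact convex set. It then makes a decision and observes its revenue and input usage, both bounded. Suppose that for every *constant* cost in the set, the firm has a policy with a known regret bound of order $T^\alpha$, where $1/2\le\alpha<1$. Using these policies as black boxes, we construct a policy for known $T$ whose regret is of order $T^\gamma(\log T)^2$, where

$$\frac1{1-\gamma}=\frac1{1-\alpha}+\frac k2 .$$

This holds for every cost sequence, even an adversarial one, that depends smoothly on $k$ unobserved factors. No further assumption is made on demand. Conversions based on Lipschitz continuity give $k$ in place of $k/2$. We prove that $k/2$ is optimal in the worst case over demand models, for every $\alpha$ and $k$. In particular, pricing $N\ge k$ products with concave Lipschitz profit has minimax regret $T^{(k+2)/(k+4)}$, for fixed $k$ and up to factors polynomial in $N$ and $\log T$.

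*Key words:* earning and learning; varying cost; black-box reduction; minimax regret; convex geometry

## 1. Introduction

Most policies for pricing with demand learning are designed for a constant cost. Zhong, Hong, and Liu (2021) pointed out that costs often move from one period to the next, so that the firm must learn the best price for each cost. They analyzed one product with a finite menu of prices, learning the demand at each price separately. Many firms have far too many possible decisions for that approach. Here are three examples.

- An importer prices hundreds of substitutable products. All of its costs move with one exchange rate.
- A bakery prices a product line whose costs are driven by flour, butter, and energy.
- An insurer chooses a premium together with a deductible. Its expected cost depends on the deductible and on a medical price index.

In each example, the decision is complicated but a few factors drive the costs. The firm may already have a good policy for constant cost, tailored to its demand model. Can that policy be reused when costs vary, and how much regret must be added?

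The standard answer is to divide the cost range into small cells and run one copy of the policy in each. With $k$ factors, accuracy $\varepsilon$ requires about $\varepsilon^{-k}$ cells. A regret of $\sqrt T$ then becomes $T^{(k+1)/(k+2)}$. This answer does not use the feature that Zhong et al. (2021) emphasized, which for several inputs reads

$$\text{Profit}=\text{Revenue}-\langle\text{Input costs},\ \text{Input usage}\rangle. \tag{1}$$

We show that Equation (1) by itself halves the effective number of factors. If revenue and usage are bounded and observed, about $\varepsilon^{-k/2}$ copies suffice, and their cells can be learned while selling. A regret of $\sqrt T$ becomes $T^{(k+2)/(k+4)}$, which is $T^{3/5}$ for one factor. The optimal decision need not be unique or continuous in the cost, and the costs need not be random. A matching lower bound shows that no general method has a better exponent.

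The reason is economic. An optimizing firm uses less of an input when that input becomes more expensive. This confines the nearly optimal pairs of cost and usage to a thin set, of volume about $\varepsilon^{k/2}$. Our policy narrows a cell only in directions along which it has seen the nearly optimal usage vary widely. Each cell therefore accounts for a volume of about $\varepsilon^k$ in that set, whatever its shape. The ratio of the two volumes bounds the number of cells.

Section 2 reviews the literature and lists our contributions. Section 3 gives the model and the policy, and Section 4 analyzes its regret. Section 5 presents the lower bounds and an application. Section 6 concludes. Three proofs are given in the appendix.

## 2. Literature Review and Contributions

### 2.1. Dynamic Pricing with Demand Learning

For constant cost, regret bounds are known for many parametric and nonparametric models; see Kleinberg and Leighton (2003), Besbes and Zeevi (2009), and Keskin and Zeevi (2014).

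For varying cost and $K$ prices, Zhong et al. (2021) obtain instance-dependent regret $\mathcal O((\log T)^2)$ when the cost has a density. They obtain bounded regret when the cost is discrete and no price is inferior. They leave lower bounds and price-dependent costs for future work. Balseiro et al. (2023) treat variable cost as an instance of *cross-learning* and obtain worst-case regret $\tilde{\mathcal O}(\sqrt{KT})$. Applied to a grid of prices for $N$ products with Lipschitz profit, this gives the exponent $(N+1)/(N+2)$.

The exponent $(k+2)/(k+4)$ appears in Chen and Gallego (2021), who price one product with $k$ customer covariates under smoothness and local concavity conditions. Recent work on semiparametric pricing obtains fast rates from smoothness together with unimodality or covariate diversity (Chai et al. 2026, Fan et al. 2026). Our reduction uses none of these conditions.

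### 2.2. The MAB Problem

Our problem is a multi-armed bandit (MAB) problem with the cost as a covariate. The closest results are conversions of non-contextual algorithms into contextual ones by partitioning the covariate space (Slivkins 2014, Akhavan et al. 2024). For convex losses that are Lipschitz in $k$ covariates, Akhavan et al. (2024) obtain the exponent $(k+1)/(k+2)$ and show that it is optimal for that class; see also Li et al. (2019). Hanna et al. (2023) give a reduction with essentially no loss, but for linear bandits with stochastic contexts. Wu et al. (2021) study adversarially changing linear preferences in tabular reinforcement learning.

Our analysis also draws on convex geometry. A *known* Lipschitz convex function of $k$ variables on a bounded domain can be approximated by $\mathcal O(\varepsilon^{-k/2})$ affine pieces (Dudley 1974, Bronshtein and Ivanov 1975). Rote (1992) achieves this rate for $k=1$ with exact queries. Our Lemma 6 is a version, for functions and curved cost surfaces, of the packing bounds for Macbeath regions in Arya et al. (2017, 2022). Pairing a region with a dual region of reciprocal volume is an idea from that literature, and our change of coordinates is that of Minty (1962). The determinant argument in Lemma 3 is standard for linear bandits (Abbasi-Yadkori et al. 2011).

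### 2.3. Our Contributions

- First, we give a reduction from varying cost to constant cost that adds half a dimension per factor (Theorem 1). It covers any bounded stationary model of the form (1) that has constant-cost policies with regret exponent $\alpha\in[1/2,1)$. Costs may depend on the chosen price.
- Second, we show how to learn the required cells from noisy sales, without control over which costs arrive. One observable statistic both bounds the regret in a cell and identifies a direction in which to narrow it.
- Third, we prove that the exponent is optimal in the worst case over models (Theorem 2). This determines the minimax exponent of multiproduct pricing with concave Lipschitz profit (Corollary 1).

## 3. Problem Formulation and Pricing Policy

A firm operates for a known number $T\ge2$ of periods and uses $m$ inputs. We write $|\cdot|$ for the Euclidean norm. In period $t$, the firm observes a cost vector $c_t$ in a known compact convex subset $\mathbb C$ of the unit ball of $\mathbb R^m$. It then chooses $a_t$ from an arbitrary decision set $\mathcal A$.

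The firm observes a revenue $X_t\in\mathbb R$ and a usage $Y_t\in\mathbb R^m$, with $|X_t|\le1$ and $|Y_t|\le1$. Given the past, $c_t$, and $a_t=a$, the distribution of $(X_t,Y_t)$ depends only on $a$. Its mean $(R(a),y(a))$ is unknown. For all $c\in\mathbb R^m$, define

$$\mu(a,c)=R(a)-\langle c,y(a)\rangle,\qquad V(c)=\sup_{a}\mu(a,c),\qquad g(a,c)=V(c)-\mu(a,c).$$

The function $V$ is convex. The gap $g(a,\cdot)$ is nonnegative and 2-Lipschitz, and it is at most 4 on $\mathbb C$. The expected cumulative regret is

$$\mathbf R(T)=\mathbb E\sum_{t=1}^T g(a_t,c_t).$$

In multiproduct pricing, $a$ is a price vector, $Y$ is the demand vector, and $X=\langle a,Y\rangle$, up to scaling. For a cost that depends on the price level, let $Y$ be the demand multiplied by a vector of input requirements for that level.

**ASSUMPTION 1 (Constant-cost policies).** *There are known constants $A\ge1$ and $\alpha\in[1/2,1)$ with the following property. For each $c\in\mathbb C$ and $n\le T$, the firm has a policy $\mathsf B(c,n)$, measurable in $c$, whose decisions satisfy $\mathbb E\sum_{j=1}^n g(a_j,c)\le An^\alpha$.*

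**ASSUMPTION 2 (Cost factors).** *We have $c_t=f(s_t)$, where $s_t$ lies in the unit ball of $\mathbb R^k$ and $k\ge1$. The map $f$ is continuously differentiable on the ball of radius 2. On that ball, $f$ and its Jacobian $Df$ (in operator norm) are $L$-Lipschitz, where $L\ge1$.*

**REMARK 1.** The firm does not know $f$, $k$, $L$, or $s_t$. An adversary who sees the past may choose $s_t$. Assumption 2 always holds with $k=m$, $L=1$, and $f$ the identity.

We first turn Assumption 1 into a guarantee that holds at all times with high probability. The proof is a routine boosting argument and is given in the appendix.

**LEMMA 1 (Reliable learners).** *Let $\Lambda=\log(2T)$, $B=C_0A\Lambda^{3/2}$, and $\rho(n)=Bn^\alpha$, where $C_0\ge6$ is a sufficiently large absolute constant. For each $c\in\mathbb C$, the policies $\mathsf B(c,\cdot)$ can be combined into a learner $\mathsf L(c)$ such that, with probability at least $1-T^{-2}$, for all $n\le T$,*

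$$\sum_{j\le n}g(a_j,c)\le\rho(n),\qquad \Big|\sum_{j\le n}\big(Y_j-y(a_j)\big)\Big|\le\frac{\rho(n)}2. \tag{2}$$

Outcomes do not depend on the cost. The firm can therefore let $\mathsf L(c)$ act in any period, whether or not $c_t=c$. The question is which costs can safely share learners.

Cubical cells are inefficient for this purpose. If $V$ has a kink along an oblique hyperplane, about $\varepsilon^{-(k-1)}$ cubes are needed to follow it. We use ellipsoids instead. A *cell* consists of a center $z\in\mathbb C$ and a symmetric matrix $H\succeq I$. Its *region* is

$$\{c:\ (c-z)^\top H(c-z)\le 1/m\}.$$

The life of a cell is divided into *epochs*, during which $H$ is fixed. At the start of an epoch, for each $i=1,\dots,m$ and each sign:

- set $u_i=H^{-1/2}e_i$, where $e_i$ is the $i$th coordinate vector;
- let $b_i^\pm$ be the projection of $z\pm u_i$ onto $\mathbb C$;
- let $\nu_i^\pm$ be the unit vector pointing from $b_i^\pm$ to $z\pm u_i$, or zero if these points coincide;
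- start a fresh learner $\mathsf L(b_i^\pm)$.

The $2m$ learners take turns in the periods assigned to the cell. A *round* consists of one turn for each. Let $Y_{i,j}^\pm$ be the usage observed by $\mathsf L(b_i^\pm)$ in round $j$ of the epoch.

---

**Algorithm 1: Paired-Learner Policy**

**Initialization:** There are no cells.

**for** $t=1,\dots,T$ **do**

1. Assign period $t$ to the oldest cell whose region contains $c_t$. If there is none, assign it to a new cell with $z=c_t$ and $H=I$.
2. Let the next learner of that cell choose $a_t$, and report the outcome to it.
3. If this completes round $n$ of the epoch, compute for each $i$
$$D_i=\sum_{j\le n}\big[(Y_{i,j}^--2\nu_i^-)-(Y_{i,j}^+-2\nu_i^+)\big].$$
If $\langle u_i,D_i\rangle\ge\rho(n)$ for some $i$, take the first such $i$ and set $\xi=D_i/\langle u_i,D_i\rangle$. Replace $H$ by $H+\xi\xi^\top$ and start a new epoch for this cell.

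**end for**

---

Each pair of learners optimizes for two costs on opposite sides of the center. If their usage differs substantially, the cell is narrowed in the direction of that difference. The terms $2\nu_i^\pm$ let the same test detect the boundary of $\mathbb C$.

## 4. Regret Analysis

Let $\mathbf E$ be the event that (2) holds for every learner that acts. Give each learner, when it first acts, an independent source of randomness that generates its decisions and outcomes. Its trajectory then has the same distribution as if it ran alone, and the cost sequence only determines how much of that trajectory is used. At most $T$ learners act, so $\mathbb P(\mathbf E)\ge1-1/T$. The rest of the analysis is deterministic.

To handle the boundary, let $h_{\mathbb C}(\nu)=\max_{c\in\mathbb C}\langle\nu,c\rangle$, and define

$$x(a,\nu)=\big(R(a)-2h_{\mathbb C}(\nu),\ y(a)-2\nu\big),\qquad a\in\mathcal A,\ |\nu|\le1 .$$

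Let $\mathcal G$ be the closed convex hull of these points. It is compact, and every $x=(r,y)\in\mathcal G$ has $|y|\le3$. For $c\in\mathbb R^m$, define the gap of $x$ by

$$\Gamma(x,c)=\max_{(r',y')\in\mathcal G}\big(r'-\langle c,y'\rangle\big)-\big(r-\langle c,y\rangle\big)\ \ge0 .$$

For $c\in\mathbb C$ we have $h_{\mathbb C}(\nu)\ge\langle\nu,c\rangle$, with equality at $\nu=0$. The maximum above then equals $V(c)$, and

$$\Gamma(x(a,\nu),c)=g(a,c)+2\big(h_{\mathbb C}(\nu)-\langle\nu,c\rangle\big)\ \ge\ g(a,c). \tag{3}$$

### 4.1. Regret within a Cell

Fix an epoch of a cell with center $z$, and let

$$\varphi(u)=V(z+u)+V(z-u)-2V(z).$$

This function is convex, even, and nonnegative. Let $a_{i,j}^\pm$ be the decisions in round $j$, and write $x_{i,j}^\pm=x(a_{i,j}^\pm,\nu_i^\pm)$. Let $\bar D_i$ be $D_i$ with each observed usage replaced by its mean. On $\mathbf E$, after round $n$, we have $|D_i-\bar D_i|\le\rho(n)$.

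**LEMMA 2 (Pair inequality).** *On $\mathbf E$, after any completed round $n$ and for every $i$,*

$$\sum_{j\le n}\big[\Gamma(x_{i,j}^+,z)+\Gamma(x_{i,j}^-,z)\big]+n\varphi(u_i)\le3\rho(n)+\langle u_i,D_i\rangle. \tag{4}$$

*Proof.* Drop the indices $i$ and $j$. Since profit is affine in the cost,

$$g(a^+,z)+g(a^-,z)+\varphi(u)=g(a^+,z+u)+g(a^-,z-u)+\langle u,y(a^-)-y(a^+)\rangle .$$

Let $\delta^\pm=|z\pm u-b^\pm|$. Because $b^\pm$ is a projection,

$$h_{\mathbb C}(\nu^\pm)=\langle\nu^\pm,b^\pm\rangle=\langle\nu^\pm,z\pm u\rangle-\delta^\pm .$$

Equation (3) thus gives $\Gamma(x^\pm,z)=g(a^\pm,z)\pm2\langle\nu^\pm,u\rangle-2\delta^\pm$. The Lipschitz property gives $g(a^\pm,z\pm u)-2\delta^\pm\le g(a^\pm,b^\pm)$. Combining these relations,

$$\begin{aligned}\Gamma(x^+,z)+\Gamma(x^-,z)+\varphi(u)\le{}& g(a^+,b^+)+g(a^-,b^-)\\&+\big\langle u,(y(a^-)-2\nu^-)-(y(a^+)-2\nu^+)\big\rangle .\end{aligned}$$

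By (2), the sum of the right side over $n$ rounds is at most $2\rho(n)+\langle u,\bar D\rangle$. Finally, $|u|\le1$ and $|D-\bar D|\le\rho(n)$. ∎

**LEMMA 3 (Epochs).** *Each cell has at most $Q=1+m\log_2(1+T^2)$ epochs. On $\mathbf E$, an epoch that serves $\ell\ge1$ periods incurs regret at most $24m\rho(\ell)$.*

*Proof.* An update multiplies $\det H$ by

$$1+\xi^\top H^{-1}\xi=1+\sum_{i'}\langle u_{i'},\xi\rangle^2\ge2 .$$

Also, $|\xi|\le6n/\rho(n)\le\sqrt T$, and there are at most $T$ updates. Hence $\det H\le(1+T^2)^m$ at all times, which proves the first claim.

If $c=z+u$ lies in the region, then $u=\sum_i\lambda_iu_i$ with $\lambda=H^{1/2}u$, and $\sum_i|\lambda_i|\le\sqrt m\,|\lambda|\le1$. For every decision $a$, it follows that

$$g(a,c)\le g(a,z+u)+g(a,z-u)=2g(a,z)+\varphi(u)\le2g(a,z)+\max_i\varphi(u_i).$$

Let $n$ be the number of completed rounds of the epoch that did not trigger an update. If $n\ge1$, the right side of (4) at round $n$ is at most $4\rho(n)$ for every $i$. By (3) and (4), these rounds incur regret at most

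$$2\cdot m\cdot4\rho(n)+2m\cdot4\rho(n)=16m\rho(n).$$

At most $2m$ periods remain, and they add at most $8m\le8m\rho(\ell)$. ∎

### 4.2. The Shape of a Cell

It remains to bound the number of cells. Fix $\varepsilon\in(0,1]$. This parameter appears only in the analysis.

**DEFINITION 4.1.** *The local norm of $u\in\mathbb R^m$ at a cost $c\in\mathbb R^m$ is*

$$\|u\|_c=\max_{x=(r,y),\ x'=(r',y')\in\mathcal G}\ \frac{\langle u,y-y'\rangle}{\Gamma(x,c)+\Gamma(x',c)+2\varepsilon}.$$

A cost change is small in this norm if it barely affects the comparison between nearly optimal decisions. For $z\in\mathbb C$,

$$|u|/3\ \le\ \|u\|_z\ \le\ 3|u|/\varepsilon. \tag{5}$$

The upper bound follows from $|y-y'|\le6$. For the lower bound, take $x=x(a,0)$ and $x'=x(a,\varepsilon u/|u|)$. The numerator is $2\varepsilon|u|$, and by (3) the denominator is at most $2g(a,z)+6\varepsilon$. Now let $g(a,z)$ tend to zero.

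**LEMMA 4 (Stability).** *If $\|c-z\|_z\le1/4$, then for every $x\in\mathcal G$,*

$$\tfrac12\big(\Gamma(x,z)+\varepsilon\big)\le\Gamma(x,c)+\varepsilon\le2\big(\Gamma(x,z)+\varepsilon\big).$$

*Consequently, $\|\cdot\|_c$ and $\|\cdot\|_z$ are within a factor of 2 of each other.*

*Proof.* Choose $x^*=(r^*,y^*)$ with $\Gamma(x^*,z)=0$, and write $G=\Gamma(x,z)$. Then $|\langle c-z,y-y^*\rangle|\le(G+2\varepsilon)/4\le(G+\varepsilon)/2$. Hence

$$\Gamma(x,c)-\Gamma(x^*,c)=G+\langle c-z,y-y^*\rangle\in\Big[\frac{G-\varepsilon}2,\ \frac{3G+\varepsilon}2\Big].$$

Applying this to an $x$ with $\Gamma(x,c)=0$ shows that $0\le\Gamma(x^*,c)\le\varepsilon/2$. Substituting these bounds back proves the lemma. ∎

Call a cell *light* if each of its updates occurs at a round $n$ with $n\varepsilon\le\rho(n)$. Call it *heavy* otherwise. The next lemma shows that a light cell is never narrowed much more than necessary.

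**LEMMA 5 (Light cells stay large).** *Let $\kappa=1/(9\sqrt{mQ})$. On $\mathbf E$, the region of a light cell with center $z$ always contains $\{c:\|c-z\|_z\le\kappa\}$.*

*Proof.* Consider an update at round $n$ with index $i$, and let $w=\langle u_i,D_i\rangle$. Then $w\ge\rho(n)\ge n\varepsilon$. For any $u$, Definition 4.1 and Lemma 2 give

$$|\langle u,\bar D_i\rangle|\le\|u\|_z\big(3\rho(n)+w+2n\varepsilon\big)\le6w\|u\|_z .$$

By (5), $|\langle u,D_i-\bar D_i\rangle|\le|u|\rho(n)\le3w\|u\|_z$. Therefore $|\langle u,\xi\rangle|\le9\|u\|_z$. There are at most $Q-1$ updates, so

$$u^\top Hu=|u|^2+\sum_\xi\langle u,\xi\rangle^2\le81Q\|u\|_z^2 .$$

This is at most $1/m$ when $\|u\|_z\le\kappa$. ∎

### 4.3. The Number of Cells

A new cell is created only outside all existing regions. By Lemma 5, the centers of light cells are therefore separated in the local norm. The next lemma counts separated points and is the source of the exponent $k/2$.

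**LEMMA 6 (Packing).** *Let $f$ satisfy Assumption 2 and let $\kappa\in(0,1]$. Suppose that $z_i=f(s_i)\in\mathbb C$ with $|s_i|\le1$ for $i=1,\dots,M$, and that $\|z_j-z_i\|_{z_i}>\kappa$ whenever $i<j$. Then*

$$M\le\Big(\frac{900L^2k}{\kappa}\Big)^k\varepsilon^{-k/2}.$$

*Proof.* Let $\mathbb B$ be the unit ball of $\mathbb R^k$ and $v_k$ its volume. Put $J_i=Df(s_i)$ and $\theta=\kappa/(10L)$. Define a convex body of nearly optimal usages, expressed in factor coordinates, by

$$S_i=\{J_i^\top y:\ x=(r,y)\in\mathcal G,\ \Gamma(x,z_i)\le\varepsilon\}+\sqrt\varepsilon\,\mathbb B .$$

Let $w_i(v)=\max_{\zeta,\zeta'\in S_i}\langle v,\zeta-\zeta'\rangle$ be its width in direction $v$, and set

$$U_i=s_i+\{v:\ w_i(v)\le\theta\varepsilon\}.$$

We compare the volumes of the sets $U_i\times S_i$ with the volume of their union $\Omega$.

*Step 1: The sets $U_i$ are disjoint.* Let $x^*=(r^*,y^*)$ have gap zero at $z_i$. If $x=(r,y)$ has gap $G$ at $z_i$, then $x^*+\frac{\varepsilon}{G+\varepsilon}(x-x^*)$ lies in $\mathcal G$ and has gap at most $\varepsilon$. Thus

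$$|\langle J_iv,y-y^*\rangle|\le(G+\varepsilon)\,w_i(v)/\varepsilon .$$

Adding two such inequalities shows that $\|J_iv\|_{z_i}\le w_i(v)/\varepsilon$.

Now let $s_i+v\in U_i$. Since $w_i(v)\ge2\sqrt\varepsilon|v|$, we have $|v|\le\theta\sqrt\varepsilon/2$. In particular, $U_i\subset2\mathbb B$. Taylor's theorem and (5) give

$$\|f(s_i+v)-z_i\|_{z_i}\le\theta+\frac3\varepsilon\cdot\frac L2|v|^2\le2\theta\le\frac\kappa5. \tag{6}$$

Suppose that $s\in U_i\cap U_j$ with $i<j$, and put $c=f(s)$. Lemma 4 gives $\|\cdot\|_{z_i}\le2\|\cdot\|_c\le4\|\cdot\|_{z_j}$. Then (6) implies $\|z_j-z_i\|_{z_i}\le\kappa/5+4\kappa/5=\kappa$, a contradiction.

*Step 2: Each product has large volume.* By the theorem of John (1948), there are a point $\zeta_0$ and an invertible matrix $\Phi$ with $\Phi\mathbb B\subset S_i-\zeta_0\subset k\Phi\mathbb B$. Then $w_i(v)\le2k|\Phi^\top v|$. Hence

$$\operatorname{vol}(U_i)\operatorname{vol}(S_i)\ge\frac{v_k(\theta\varepsilon/2k)^k}{|\det\Phi|}\cdot v_k|\det\Phi|=v_k^2\Big(\frac{\kappa\varepsilon}{20Lk}\Big)^k. \tag{7}$$

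*Step 3: The union has small volume.* Let $(s,\zeta)\in U_i\times S_i$. By the definition of $S_i$, Equation (6), and Lemma 4, there is $x=(r,y)\in\mathcal G$ with

$$\Gamma(x,f(s))\le3\varepsilon,\qquad|\zeta-Df(s)^\top y|\le\sqrt\varepsilon+3L|s-s_i|\le2\sqrt\varepsilon .$$

Take any other $(s',\zeta')\in\Omega$, with corresponding point $x'=(r',y')$. Write $c=f(s)$ and $c'=f(s')$. Since gaps are nonnegative,

$$\langle c-c',y-y'\rangle=\Gamma(x,c)+\Gamma(x',c')-\Gamma(x,c')-\Gamma(x',c)\le6\varepsilon. \tag{8}$$

This is the approximate law of input demand described in the introduction.

Put $d=s-s'$. Both $Df(s)d$ and $Df(s')d$ are within $L|d|^2/2$ of $c-c'$, and $|y|,|y'|\le3$. Therefore (8) implies

$$\langle d,\zeta-\zeta'\rangle\le6\varepsilon+3L|d|^2+4\sqrt\varepsilon|d|\le10\varepsilon+4L|d|^2 .$$

In particular, if $\zeta-5Ls=\zeta'-5Ls'$, then $|d|^2\le10\varepsilon$.

The map $(s,\zeta)\mapsto(s,\zeta-5Ls)$ preserves volume. On $\Omega$, its second component has norm at most $3L+1+10L\le14L$. For each value of that component, the first component lies in a ball of radius $\sqrt{10\varepsilon}$. By Fubini's theorem,

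$$\operatorname{vol}(\Omega)\le v_k^2\big(14L\sqrt{10\varepsilon}\big)^k .$$

Dividing by (7) and using $280\sqrt{10}<900$ completes the proof. ∎

### 4.4. The Main Result

Define

$$\gamma=\gamma(\alpha,k)=\frac{2\alpha+k(1-\alpha)}{2+k(1-\alpha)},\qquad\text{so that}\qquad\frac1{1-\gamma}=\frac1{1-\alpha}+\frac k2 .$$

**THEOREM 1.** *In the model of Section 3, suppose that Assumptions 1 and 2 hold. There is an absolute constant $C$ such that, with probability at least $1-1/T$, Algorithm 1 satisfies*

$$\sum_{t=1}^Tg(a_t,c_t)\le C\,m^{3/2}\big(A+L^4k^2m^2\big)\,\log^2(2T)\;T^{\gamma}.$$

*The same bound holds for $\mathbf R(T)$.*

*Proof.* Work on $\mathbf E$. Let $W=(900L^2k/\kappa)^2$, with $\kappa$ from Lemma 5, and choose $\varepsilon=WT^{\gamma-1}$. If $\varepsilon>1$, the regret is at most $4T\le4WT^\gamma$, and (9) below holds. Suppose, then, that $\varepsilon\le1$.

List the light cells in order of creation. By Lemmas 5 and 6, there are at most $(W/\varepsilon)^{k/2}=T^{(1-\gamma)k/2}$ of them. A heavy cell serves more than $n_0=(B/\varepsilon)^{1/(1-\alpha)}$ periods, so there are at most $T/n_0$ heavy cells.

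Let $M$ be the total number of cells. There are at most $QM$ epochs, and their lengths sum to $T$. Lemma 3 and the concavity of $\rho$ give

$$\sum_tg(a_t,c_t)\le24mB(QM)^{1-\alpha}T^\alpha\le24m\sqrt Q\,\Big(BT^{\alpha+(1-\alpha)(1-\gamma)k/2}+T\varepsilon\Big).$$

The exponent in the first term equals $\gamma$. Hence

$$\sum_tg(a_t,c_t)\le24m\sqrt Q\,(B+W)\,T^\gamma. \tag{9}$$

Now substitute $Q=\mathcal O(m\Lambda)$, $B=\mathcal O(A\Lambda^{3/2})$, and $W=\mathcal O(L^4k^2m^2\Lambda)$. The complement of $\mathbf E$ adds at most 4 to the expectation. ∎

**REMARK 2.** A cell always contains its own center. If only $J$ distinct costs occur, then $M\le J$. The same policy then has regret $\mathcal O(m^{3/2}A\Lambda^2J^{1-\alpha}T^\alpha)$, so it keeps the constant-cost exponent for a fixed finite set of costs.

## 5. Lower Bounds and an Application

The exponent in Theorem 1 cannot be lowered, even when costs are random and their distribution is known.

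**THEOREM 2.** *Consider $k$ products with prices in $[0,1]^k$ and Bernoulli demands. Let the unit cost vectors be independent and uniform on $[0,1/4]^k$. There are positive constants $\beta_k$ and $A_k$, depending only on $k$, such that the following hold for every $T\ge2$.*

*(a) Every policy has $\mathbf R(T)\ge\beta_kT^{(k+2)/(k+4)}$ for some demand function whose expected profit is concave and $2\sqrt k$-Lipschitz in the prices at every cost in $[0,1/4]^k$.*

*(b) For every $\alpha\in[1/2,1)$, there is a family of demand functions, depending on $T$, in which the firm also chooses among finitely many displays. Assumption 1 holds throughout the family with $A=A_k$ and the same policies $\mathsf B(c,n)$. Every policy has $\mathbf R(T)\ge\beta_kT^{\gamma(\alpha,k)}$ for some member of the family.*

The proof is in the appendix. To put an $N$-product model in the units of Section 3, divide revenue by $N$ and divide usage and cost by $\sqrt N$. This divides regret by $N$.

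**COROLLARY 1.** *Consider $N$ products with prices and realized demands in $[0,1]^N$. Suppose that the unit costs lie in a known compact convex subset of $[0,1]^N$ and, after scaling, satisfy Assumption 2 with $k\le N$. Suppose also that expected profit is concave and $2\sqrt N$-Lipschitz in the prices at every cost in that set. Then Algorithm 1 attains*

$$\mathbf R(T)\le\operatorname{poly}(N,L,\log T)\;T^{(k+2)/(k+4)} .$$

*For the cost set $[0,1/4]^N$, every policy has worst-case regret at least $\beta_kT^{(k+2)/(k+4)}$ over this class.*

*Proof.* Agarwal et al. (2013) give an algorithm for a Lipschitz convex function of $N$ variables observed with sub-Gaussian noise. Its $n$-period regret is at most $\operatorname{poly}(N,\log n)\sqrt n$ with probability at least $1-1/n$. Apply it to the negative profit at a fixed cost $c$, which can be computed from $(X,Y)$. This verifies Assumption 1 with $\alpha=1/2$ and $A=\operatorname{poly}(N,\log T)$, and Theorem 1 gives the upper bound.

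For the lower bound, add to the instances of Theorem 2(a) another $N-k$ products with zero cost and independent Bernoulli demands of mean $3/4-p_l/2$. These products provide no information and contribute nonnegative regret. The enlarged instances satisfy the concavity and Lipschitz conditions on the whole cost set. ∎

For the importer in the introduction, the optimal exponent under these conditions is thus $3/5$, whatever the number of products. The firm does not need to observe the exchange rate or know how it affects each cost.

## 6. Concluding Remarks

Suppose that demand is stationary and unaffected by cost, and that revenue and usage are bounded and observed. Then constant-cost policies with regret exponent $\alpha\in[1/2,1)$ can be converted into a varying-cost policy by adding $k/2$ to $1/(1-\alpha)$. In the worst case over demand models, nothing smaller is possible.

Particular models can be easier. For a fixed finite menu, the policies of Zhong et al. (2021) and Balseiro et al. (2023) have better guarantees than Theorem 1. We have also not optimized the factors in $m$, $L$, and $\log T$.

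Two questions remain open. First, our policy needs the regret bound of the constant-cost policies, and it would be useful to remove this requirement. Second, the test in Algorithm 1 relies on observed usage. We do not know whether the same exponent is attainable when only realized profit is observed.

## Appendix

### A. Proof of Lemma 1

The learner works in phases with horizons $\ell=1,2,4,\dots$. In each phase it starts $J=\lceil\log_2(3T^3)\rceil$ independent copies of $\mathsf B(c,\ell)$ and makes $\ell$ sweeps. In a sweep, every active copy acts once. Let $\sigma_\ell=8\sqrt{\ell\Lambda}$. After each sweep, a copy is dropped if its cumulative observed profit at cost $c$ trails that of the best active copy by more than $2A\ell^\alpha+2\sigma_\ell$.

The leader is never dropped, so a phase lasts at least $\ell$ steps. Hence the first $n$ steps involve only phases with $\ell\le n$.

For the analysis, extend every copy to its full horizon. Each of the following events has probability at least $1-1/(3T^2)$.

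1. Every phase with $\ell\le T$ has a *good* copy, whose total regret is at most $2A\ell^\alpha$. Indeed, by Markov's inequality, each copy is good with probability at least $1/2$.
2. For every copy in these phases, cumulative observed profit always stays within $\sigma_\ell$ of cumulative mean profit. Profits lie in $[-2,2]$, so the Azuma–Hoeffding inequality bounds each failure probability by $2e^{-8\Lambda}$. There are at most $2TJ$ pairs of a copy and a step.
3. The second inequality of (2) holds for all $n\le T$. A Euclidean martingale with $n$ increments of norm at most 2 has norm at least $\lambda$ with probability at most $2e^{-\lambda^2/(8n)}$ (Pinelis 1994, Theorem 3.5). The total failure probability is thus at most $2Te^{-B^2/32}$, which is small enough when $C_0$ is large.

Suppose that all three events occur. A good copy is never dropped, because it trails any other copy by at most $2A\ell^\alpha+2\sigma_\ell$. Comparison with the good copy shows that any copy surviving a sweep has regret at most $4A\ell^\alpha+4\sigma_\ell$ up to that point. Its final step adds at most 4. The regret of the first $n$ steps is therefore at most

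$$J\sum_{\ell=1,2,4,\ldots;\ \ell\le n}\big(4A\ell^\alpha+4\sigma_\ell+4\big)\le C_0A\Lambda^{3/2}n^\alpha,$$

where we used $\alpha\ge1/2$. ∎

### B. A Testing Lemma

The following is a variant of the standard Assouad argument. It allows the firm to learn about any group of decisions at any cost.

**LEMMA 7.** *Let environments be indexed by $\omega\in\{1,\dots,K\}^M$, with $K\ge2$. Let $\mathcal A_1,\dots,\mathcal A_M$ be disjoint sets of decisions. Suppose that the following hold.*

*(i) At $a\in\mathcal A_i$, the outcome has law $P_a^{\omega_i}$. At other decisions, its law does not depend on $\omega$. There are laws $P_a^0$ with $K^{-1}\sum_{j=1}^K\mathrm{KL}(P_a^0\,\|\,P_a^j)\le\lambda$.*

*(ii) Costs are i.i.d. with a law that does not depend on $\omega$. There are disjoint cost sets $\mathbb C_1,\dots,\mathbb C_M$, each of probability $\beta/M$.*

*(iii) For each $i$, there are disjoint sets $\mathcal A_{i,1},\dots,\mathcal A_{i,K}$ such that $g(a,c)\ge\Delta$ whenever $c\in\mathbb C_i$ and $a\notin\mathcal A_{i,\omega_i}$.*

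*If $\lambda T/M\le1/512$, then every policy has $\mathbf R(T)\ge\beta T\Delta/4$ for some $\omega$.*

*Proof.* Draw $\omega$ uniformly. Let $N_i$ be the total number of decisions in $\mathcal A_i$, and put $\bar n=16T/M$. Fix $i$ and $t$.

Let $\mathbb P^0$ be the law of the first $t-1$ periods when outcomes in $\mathcal A_i$ follow $P_a^0$. Let $\mathbb P^j$ be the law when they follow $P_a^j$ for the first $\lfloor\bar n\rfloor$ visits and $P_a^0$ afterward. In both cases, the other coordinates of $\omega$ remain uniform.

Conditioning on those coordinates and applying the chain rule gives

$$\frac1K\sum_j\mathrm{KL}(\mathbb P^0\,\|\,\mathbb P^j)\le\lambda\bar n\le\frac1{32}.$$

By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/8$. Moreover, $\mathbb P^j$ can be coupled with the true law given $\omega_i=j$ so that the two agree unless $N_i>\bar n$.

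The sets $\mathcal A_{i,j}$ are disjoint, and $c_t$ is independent of the past. Hence

$$\mathbb P\big(a_t\in\mathcal A_{i,\omega_i}\mid c_t\in\mathbb C_i\big)\le\frac1K+\frac18+\frac{\mathbb EN_i}{\bar n}.$$

Since $\sum_iN_i\le T$, the average of the right side over $i$ is at most $11/16$. Each period therefore contributes at least $\beta\Delta/4$ to the regret, averaged over $\omega$. ∎

### C. Proof of Theorem 2

Start from independent Bernoulli demands with means $3/4-p_l/2$, for $l=1,\dots,k$. The expected profit is

$$V_0(c)-\tfrac12|p-p^*(c)|^2,\qquad p_l^*(c)=\tfrac34+\tfrac12c_l,$$

where $V_0(c)$ is the optimal baseline profit.

Let $q=1/(1-\alpha)$, taking $\alpha=1/2$ in part (a). Choose the largest $h$ such that $1/(32h)$ is a positive integer and

$$6h^{2q}\,T\,(32h)^k\le1/512 .$$

Then $h$ is at least a positive constant, depending only on $k$, times $T^{-1/(2q+k)}$.

Divide $[3/4,7/8]^k$ into $M=(32h)^{-k}$ cubes of side $4h$, with centers $p^1,\dots,p^M$. Let $O_i$ be the closed ball of radius $h$ about $p^i$. Fix a small absolute constant $\tau\in(0,1/8]$, and set

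$$\mathbb C_i=\{c:\ |p^*(c)-p^i|\le\tau h/2\}.$$

Each $\mathbb C_i$ has probability $\beta/M$, where $\beta=v_k(\tau/8)^k$.

Both constructions change only the mean demand of product 1, only on the balls $O_i$, and by at most $h^2$. We use three consequences.

- On these balls, the margin $p_1-c_1$ lies in $[1/2,1]$.
- The changed mean stays in $[1/4,3/4]$, so the KL divergence from the baseline is at most $6h^4$.
- If $c\in\mathbb C_i$, a price in any other ball earns at most $V_0(c)-2h^2+h^2<V_0(c)$.

It suffices to verify Lemma 7 with $\lambda\le6h^{2q}$ and with $\Delta$ a constant multiple of $h^2$. The regret is then at least a constant times $Th^2$, which has order $T^{1-2/(2q+k)}=T^\gamma$.

**Part (a).** Take $K=2$ and write $\omega_i\in\{-1,1\}$. Let $\chi(v)=v_1(1-|v|^2)_+^3$, which is twice continuously differentiable. Add

$$8\tau h^2\sum_i\omega_i\,\chi\big((p-p^i)/h\big)$$

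to the mean demand of product 1. The gradient and the Hessian (in operator norm) of the resulting change in profit are bounded by an absolute constant times $\tau$. For small $\tau$, profit is therefore concave and $2\sqrt k$-Lipschitz.

Let $\mathcal A_i=O_i$ and $\mathcal A_{i,\pm1}=\{p\in O_i:\pm(p_1-p_1^i)>0\}$. Suppose that $c\in\mathbb C_i$. Every price outside $\mathcal A_{i,\omega_i}$ earns at most $V_0(c)$. Since $\chi(\tau e_1)\ge\tau/2$, the price $p^i+\omega_i\tau he_1$ earns at least

$$V_0(c)-\tfrac98\tau^2h^2+2\tau^2h^2 .$$

Lemma 7 thus applies with $\Delta=\tau^2h^2/2$ and $\lambda=6h^4$.

**Part (b).** Put $\eta=h^2$ and $K=\lceil2\eta^{2-q}\rceil$. A decision is now a pair $(p,j)$, where $j\in\{1,\dots,K\}$ is a display. Raise the mean demand of product 1 by $\eta$ when $p\in O_i$ and $j=\omega_i$.

Let $\mathcal A_i=O_i\times\{1,\dots,K\}$ and $\mathcal A_{i,j}=O_i\times\{j\}$. Suppose that $c\in\mathbb C_i$. The decision $(p^*(c),\omega_i)$ earns at least $V_0(c)+\eta/2$, whereas decisions outside $\mathcal A_{i,\omega_i}$ earn at most $V_0(c)$. Lemma 7 thus applies with $\Delta=\eta/2$ and $\lambda=6\eta^2/K\le6h^{2q}$.

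It remains to verify Assumption 1. Fix any cost $c$. Let $\hat p^i$ maximize the known function $\eta(p_1-c_1)-|p-p^*(c)|^2/2$ over $O_i$. For every $\omega$, an optimal decision is found among $(p^*(c),1)$ and the pairs $(\hat p^i,j)$ with $|\hat p^i-p^*(c)|\le\sqrt2\,h$. At most $2^k$ indices $i$ qualify, and each of these candidates has gap at most $2\eta$.

The MOSS policy has regret $\mathcal O(\sqrt{K'n})$ on $K'$ arms with rewards in $[0,1]$ (Audibert and Bubeck 2009). Run on the candidates, with rescaled profits, it has regret at most a constant depending on $k$ times $\min\{n\eta,\sqrt{Kn}\}$.

If $n\le\eta^{-q}$, then $n\eta\le n^\alpha$. Otherwise $K\le3\eta^{2-q}\le3n^{1-2/q}$, so $\sqrt{Kn}\le\sqrt3\,n^\alpha$. This verifies Assumption 1. ∎
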